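# Root-n dimension reduction estimation of a mean response with unknown links and proportionally many normal covariates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Regression on a univariate index avoids specifying a link function, but the index cannot in general be estimated consistently when the number of covariates $d$ is proportional to the sample size. This paper shows that the mean of a response missing at random can still be estimated at the root-$n$ rate. We assume normal covariates with unknown mean and covariance, and a bounded response whose regression is an unknown monotone function of a linear index. The selection probability is an unknown function of a second linear index and is bounded away from zero. Both links must have a nonvanishing linear trend, but no smoothness or sparsity is required. The estimator is a kernel regression on a working index, which is rotated until the biases from index estimation and from smoothing cancel. Let $\tau\ge n^{-1/4}$ be the sine of the angle between the two true indices. The estimator is root-$n$ consistent when $d$ is at most a small multiple of $n\tau^2$, and asymptotically normal if also $n^{1/4}\tau\to\infty$. Over the laws with $\tau$ above a given level in $[n^{-1/4},1/2]$, no estimator can extend this range of $d$ by more than a factor of order $\log^2n$, or beyond order $n$.

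*Some key words:* Deconfounding score; Dimension reduction; Kernel regression; Minimax lower bound; Missing at random; Proportional asymptotics; Single-index model.

## 1. INTRODUCTION

Dimension reduction is most needed when covariates are numerous and little is known about functional form. In that situation the reduction is itself poorly estimated. It is therefore important to know how many covariates an index method can accommodate.

We observe independent copies of $(X,\delta,\delta Y)$, where $X\in\mathbb R^d$ and $\delta$ indicates that the response $Y$ is recorded. The target is $\theta=E(Y)$. We consider the model

$$E(Y\mid X)=g(S),\qquad \mathrm{pr}(\delta=1\mid X,Y)=p(T),\tag{1}$$

where $g$ and $p$ are unknown links, and $S$ and $T$ are unknown affine functions of $X$ with mean zero and variance one. Write $\rho=\mathrm{corr}(S,T)$ and $\tau=(1-\rho^2)^{1/2}$.

Hu et al. (2010) estimated $\theta$ by averaging a kernel regression of $Y$ on a working index. They called an index an atom of a function if the function can be recovered from it, and showed that their unweighted estimator is consistent when the index is an atom of either the regression or the selection probability. Their motivation was high-dimensional data, but their theory requires an index estimated with error $O_p(n^{-1/2})$. Later work with unknown links, including Ma et al. (2019), Cheng et al. (2020) and Ghosh et al. (2021), uses fixed dimension or sparsity to estimate the indices consistently. Without sparsity, and with smooth links, the error in an index is of order $(d/n)^{1/2}$.

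A separate literature allows $d$ to be proportional to $n$, mostly for normal covariates. Yadlowsky (2022) and Jiang et al. (2022) analyse standard estimators under a linear outcome model. Celentano & Wainwright (2023) obtain consistency with $d>n$ for a linear outcome model and known covariance. Chen et al. (2024) obtain root-$n$ inference for generalized linear working models. These results allow larger ratios $d/n$ than ours, but specify the outcome link. Sawaya et al. (2024) estimate an unknown link in this regime by deconvolution, at a logarithmic rate. General debiasing methods, such as that of Chang & Kuchibhotla (2026), apply to a given smooth functional of the high-dimensional parameter.

In this paper we obtain root-$n$ inference for $\theta$ with $d$ a small multiple of $n$, normal covariates of unknown covariance, and both links unknown. The outcome link is monotone, and neither link need be continuous. To our knowledge this is the first such result with an unknown outcome link. We also show that, for $\tau\ge n^{-1/4}$, the largest permissible dimension is $n\tau^2$ up to logarithmic factors.

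The method gives up the search for an atom. For normal covariates, D'Amour & Franks (2021) and Clivio et al. (2026) described a family of indices, called deconfounding scores, that are valid for adjustment without being atoms, and used it to improve overlap. We exploit a different feature of this family. Being an atom imposes $d-1$ equations on a direction, whereas membership of the family imposes one. We show that this equation can be solved to accuracy $n^{-1/2}$ without estimating either link, and without estimating either index consistently.

DEFINITION 1. *Let $Z$ be a linear function of $X$ plus independent normal noise. We call $Z$ a separating index if $\mathrm{cov}(S,T\mid Z)=0$.*

## 2. CALIBRATED DIMENSION REDUCTION ESTIMATION

For notational convenience the sample has size $3n$ and is divided into three blocks of size $n$. The response is scaled to lie in $[0,1]$, and all least-squares fits include an intercept.

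From the first block, compute the sample covariance $\hat\Sigma$ of $X$ and the least-squares slopes $\hat a$ of $\delta$ on $X$ and $\hat v$ of $\delta Y$ on $X$. Apply Gram–Schmidt orthonormalization to $(\hat a,\hat v)$ in the inner product given by $\hat\Sigma$, obtaining $(\gamma_0,\gamma_1)$. The candidate directions and the bandwidth are

$$\gamma(\omega)=\gamma_0\cos\omega+\gamma_1\sin\omega,\qquad h=\gamma_1^\top\hat\Sigma\hat v .$$

From the second block, compute a new least-squares slope $\tilde a$ of $\delta$ on $X$. The use of least squares under an unknown link goes back to Brillinger (1982).

Let $K_h$ be the $N(0,h^2)$ density. In the third block, put $u_i=\gamma(\omega)^\top X_i$ and

$$\hat m_\omega(u)=\frac{\sum_i\delta_iY_iK_h(u-u_i)}{\sum_i\delta_iK_h(u-u_i)},\qquad \hat Y_i(\omega)=\int\hat m_\omega(u)K_h(u-u_i)\,du,$$

with $0/0=0$. Define

$$\hat\theta(\omega)=\frac1n\sum_{i=1}^n\hat Y_i(\omega),\qquad \hat\Psi(\omega)=\frac1n\sum_{i=1}^n\delta_i\{Y_i-\hat Y_i(\omega)\}\,\tilde a^\top X_i .\tag{2}$$

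Both functions are continuous with period $\pi$. Let $\hat\omega$ be the first zero of $\hat\Psi$ to the right of its smallest global minimizer in $[0,\pi)$. The proposed estimator is $\hat\theta=\hat\theta(\hat\omega)$. If any step is undefined, set $\hat\theta=1/2$.

Apart from the second smoothing in $\hat Y_i$, $\hat\theta(\omega)$ is the unweighted Nadaraya–Watson estimator of Hu et al. (2010). The new step is to choose the index so that the complete-case residuals are orthogonal to an independently fitted selection score. There is no tuning parameter, and $h$ does not tend to zero unless $\tau$ does.

The normal kernel has an exact interpretation. If $\xi\sim N(0,1)$ is independent of the data, then $K_h(u-\gamma^\top X)$ is the conditional density of $\gamma^\top X+h\xi$ given $X$. Thus $\hat m_\omega$ estimates the complete-case regression on this noisy index with no smoothing bias. The equation $\hat\Psi=0$ is designed to make the noisy index separating.

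## 3. ASYMPTOTIC PROPERTIES

Fix $0<b\le1/10$. We use the following conditions.

*Condition* 1. The covariate $X$ has a nonsingular normal distribution, and $0\le Y\le1$.

*Condition* 2. Model (1) holds with $g$ nondecreasing, $p$ measurable and $p\ge b$.

*Condition* 3. The linear trends $\mu_g=E\{Sg(S)\}$ and $\mu_p=E\{Tp(T)\}$ satisfy $\mu_g\ge b$ and $|\mu_p|\ge b$.

Limits are taken along arbitrary sequences of laws satisfying these conditions, so the results are uniform. The positive constants $c$ and $C$ depend only on $b$ and may change between occurrences. The standard normal density and distribution function are $\phi$ and $\Phi$.

The estimator is invariant under affine transformations of $X$. In the analysis we therefore take $X\sim N(0,I_d)$, $S=\beta^\top X$ and $T=\alpha^\top X$, where $\alpha$ and $\beta$ are unit vectors. Then $a=E(\delta X)=\mu_p\alpha$.

Consider an index $Z=\eta^\top X+k\xi$ with $k>0$ and $\|\eta\|^2+k^2=1$. Let $\sigma_S^2$ and $\sigma_T^2$ be the conditional variances of $S$ and $T$ given $Z$. Their conditional covariance is

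$$\chi=\rho-(\eta^\top\alpha)(\eta^\top\beta).\tag{3}$$

Put $q(z)=E(\delta\mid Z=z)$ and $m(z)=E(Y\mid Z=z,\delta=1)$, and define

$$\bar\theta=E\{m(Z)\},\qquad D=E[\delta\{Y-m(Z)\}X],\qquad \Psi=a^\top D .$$

Thus $\bar\theta$ and $\Psi$ are the population versions of (2). The first result shows that $\Psi$ controls the bias of $\bar\theta$ for all admissible links.

LEMMA 1. *Under Conditions 1–3, $\Psi=B\mu_p\chi$ for some $B\in[b^3,b^{-1}]$, the vector $D$ lies in the span of $\alpha$, $\beta$ and $\eta$, and*

$$|\bar\theta-\theta|\le C|\chi|/\sigma_T,\qquad \|D\|\le C\sigma_S .$$

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Z$, with indices $S'$ and $T'$. Since $E(\delta Y\mid X,Z)=p(T)g(S)$,

$$D=E\left[\frac{p(T)p(T')}{2q(Z)}\{g(S)-g(S')\}(X-X')\right],\tag{4}$$

$$\bar\theta-\theta=E\left[\frac{p(T)-p(T')}{2q(Z)}\{G(T)-G(T')\}\right],\tag{5}$$

where $G(t)=E\{g(S)\mid Z,T=t\}$. Given $(Z,T)$, the variable $S$ is normal, with constant variance and a mean whose slope in $T$ is $\chi/\sigma_T^2$. Hence $G$ is monotone, in the direction given by the sign of $\chi$.

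The product $\{G(T)-G(T')\}(T-T')/2$ therefore has constant sign. Its expectation is $E[g(S)\{T-E(T\mid Z)\}]=\chi\mu_g$. Since $b^2\le p(T)p(T')/q(Z)\le b^{-1}$, multiplying (4) by $a^\top$ gives the first assertion. The second holds because a component of $X$ orthogonal to $\alpha$, $\beta$ and $\eta$ is independent of $(S,T,Z)$.

For a bounded monotone $f$ and independent standard normal variables $N$ and $N'$,

$$E|f(N)-f(N')|=2\int\Phi(1-\Phi)\,|df|\le4\int\phi\,|df|=4|E\{Nf(N)\}| .$$

Applied conditionally on $Z$, this gives

$$E|G(T)-G(T')|\le4\mu_g|\chi|/\sigma_T,\qquad E|g(S)-g(S')|\le4\mu_g\sigma_S .$$

The first inequality and (5) bound the bias. For a unit vector $u$, write $u^\top(X-X')=\lambda(S-S')/\sigma_S+R$, where $|\lambda|\le1$ and $R$ is centred normal, independent of $(S,S')$, with variance at most 2. The second inequality, the identity $E[\{g(S)-g(S')\}(S-S')]=2\mu_g\sigma_S^2$ and (4) now give $|u^\top D|\le C\sigma_S$. $\square$

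THEOREM 1. *There is a constant $c_0>0$, depending only on $b$, such that if Conditions 1–3 hold, $\tau\ge n^{-1/4}$ and $d\le c_0n\tau^2$, then*

$$\hat\theta-\theta=O_p(n^{-1/2}).$$

*Remark* 1. When $\tau$ is bounded away from zero, $d$ may be proportional to $n$, and $\hat a$, $\hat v$ and $\tilde a$ are then inconsistent. The first two need only span a plane containing a separating direction. The third enters (2) linearly, and its error along any fixed direction is $O_p(n^{-1/2})$.

To state the limit distribution, condition on the first block and let $Z$ be the standardized version of $\gamma(\omega)^\top X+h\xi$. The population quantities above become functions of $\omega$, and a dot denotes differentiation in $\omega$. Write $K=k^{-1}\phi\{(z-\eta^\top X)/k\}$ and

$$F=\int\left[m(z)+\frac{\delta\{Y-m(z)\}}{q(z)}\right]K\,dz,$$

$$W=\int\delta\{Y-m(z)\}\{X-E(X\mid Z=z,\delta=1)\}K\,dz .$$

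Then $E(F)=\bar\theta$ and $E(W)=D$. We show in the Appendix that, with probability tending to one, $\Psi$ passes from negative to positive at exactly one point $\omega_0$ modulo $\pi$. With all quantities evaluated at $\omega_0$, put $\Lambda=\dot{\bar\theta}/\dot\Psi$, $\varsigma^2=\mathrm{var}(\delta)-\mu_p^2$ and

$$V_n=\mathrm{var}(F-\Lambda a^\top W)+\frac{\Lambda^2\varsigma^2}{n-d}\left[\mathrm{tr}\{\mathrm{cov}(W)\}+n\|D\|^2\right].\tag{6}$$

THEOREM 2. *Under the assumptions of Theorem 1, suppose also that $n^{1/4}\tau\to\infty$. Then $b^2\le V_n\le C$ with probability tending to one, and $(n/V_n)^{1/2}(\hat\theta-\theta)\to N(0,1)$ in distribution.*

*Remark* 2. The trace term in (6) is $O\{d/(n\tau^2)\}$. In the range of Theorem 2, the dimension adds a bounded amount to the variance and contributes no first-order bias.

Theorem 2 implies that $\mathrm{pr}(\hat\theta>\theta)$ and $\mathrm{pr}(\hat\theta<\theta)$ both tend to $1/2$. The convex hull method of Kuchibhotla et al. (2024) therefore gives an interval without estimation of $V_n$.

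COROLLARY 1. *Compute $\hat\theta$ on each of $J$ disjoint samples of size $3n$, with $J$ fixed. Under the assumptions of Theorem 2, the interval between the smallest and largest estimates has length $O_p(n^{-1/2})$ and coverage tending to $1-2^{1-J}$.*

## 4. LIMITS ON THE DIMENSION

We next ask whether another estimator could accommodate many more covariates. For $0\le\tau_0\le1/2$, let $\mathcal P(d,\tau_0)$ be the set of laws that satisfy Conditions 1–3 and have $\tau\ge\tau_0$.

THEOREM 3. *There are constants $c,C>0$ such that, for all large $n$, every estimator $\tilde\theta$ based on $3n$ observations satisfies*

$$\sup_{\mathcal P(d,\tau_0)}\mathrm{pr}(|\tilde\theta-\theta|\ge c\,r_n)\ge1/3$$

*in each of the following cases:*

(i) *$C(1+n\tau_0^2)\log^2n\le d\le n$ and $r_n=d/(n\log n)$;*

(ii) *$Cn\le d\le n^2$ and $r_n=n^{-1/2}(d/n)^{1/6}$.*

*This remains true if $X\sim N(0,I_d)$ is known, $Y$ is binary, and both links are nondecreasing and Lipschitz.*

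COROLLARY 2. *Let $n^{-1/4}\le\tau_0\le1/2$. Uniformly root-$n$ consistent estimation over $\mathcal P(d,\tau_0)$ is possible if $d\le c_0n\tau_0^2$, and impossible if*

$$\frac{d}{n\min(1,\tau_0^2\log^2n)}\to\infty .$$

*Proof.* The first statement is Theorem 1. Adding irrelevant independent covariates cannot make estimation easier. Along a subsequence with $d/n\to\infty$, apply Theorem 3(ii) in dimension $\min(d,n^2)$. Along a subsequence with $d/n$ bounded, apply Theorem 3(i) in dimension $\min(d,n)$, which gives $r_n\ge\tau_0^2\log n\ge n^{-1/2}\log n$ eventually. $\square$

For example, if $\tau_0=n^{-\kappa}$ with $0<\kappa\le1/4$, the critical dimension is $n^{1-2\kappa}$ up to logarithmic factors. If $\tau_0$ is fixed, it is of exact order $n$.

## 5. REMARKS ON INDEX SELECTION

Hu et al. (2010) recommend an atom of the regression as the working index. Equation (3) shows what happens when that atom is estimated in high dimension. Suppose that $\eta=r\beta+e$, where the estimation noise $e$ is orthogonal to $\alpha$ and $\beta$. Then $\chi=\rho(1-r^2)$, which is of order $d/n$ for fixed $\rho\ne0$ and the usual estimation error. If $p$ is strictly increasing, (5) shows that the bias vanishes only when $\chi=0$. Noise in irrelevant directions thus creates confounding, and calibration removes it by a deliberate rotation of the index.

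The room for this rotation depends on $\tau$. For $\rho\ge0$, the exact bisector of $\alpha$ and $\beta$ gives $\chi=-(1-\rho)/2$, which is negative and of order $\tau^2$. Estimation noise raises $\chi$ by $O(d/n)$ and smoothing raises it by $O(h^2)$. A zero survives while these two terms are small relative to $\tau^2$.

We use both index models in (1) and do not claim double robustness. Some such restriction is necessary. The union of the two single-index models contains $\mathcal P(d,0)$, so by Theorem 3 no estimator is uniformly root-$n$ consistent over that union once $d/(n^{1/2}\log n)\to\infty$.

## 6. CONCLUSION

Under Conditions 1–3, one univariate smoother gives root-$n$ inference for the mean with proportionally many covariates, provided that the outcome and selection indices are not nearly collinear. The rate extends to an average treatment effect when the assumptions of Theorem 1 hold in each arm, and the arms may have different outcome indices.

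The constant $c_0$ has not been optimized, efficiency is not claimed, and the bounds differ by up to a factor $\log^2n$ when the angle shrinks. Normality is used essentially in Lemma 1. Extensions to other covariate distributions, and the finite-sample behaviour of the estimator, remain to be studied.

## APPENDIX

### *Proofs*

Replacing $\alpha$ by $-\alpha$ and $p(t)$ by $p(-t)$ changes neither the law nor $\Psi$, so we assume that $\rho\ge0$. Then $\tau\le\|\alpha-\beta\|\le2^{1/2}\tau$. Put

$$v=E(\delta YX),\qquad \Delta=\tilde a-a,\qquad \epsilon=\{(d+\log n)/n\}^{1/2}.$$

Lemmas A1–A3 are stated under the assumptions of Theorem 1. By taking $c_0$ small and $n$ large, we can make $\epsilon/\tau$ smaller than any required constant.

LEMMA A1. *The event $\mathcal E$ that $\|\hat\Sigma-I\|+\|\hat a-a\|+\|\hat v-v\|+\|\Delta\|\le C\epsilon$ has probability tending to one. On a suitable probability space,*

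$$\Delta=O_p(n^{-1/2})\,\alpha+\{\varsigma+o_p(1)\}(n-d)^{-1/2}N,\tag{A1}$$

*where $N$ is standard normal in $\alpha^\perp$ and independent of the first and third blocks.*

*Proof.* The vectors $X$, $\delta X$ and $\delta YX$ have uniformly sub-Gaussian projections. The standard net bounds (Vershynin, 2018, Ch. 4) place their sample means, and the sample covariance of $X$, within $C\epsilon$ of the population values with probability tending to one. The same holds for the means of $\delta$ and $\delta Y$. Since $\|a\|,\|v\|\le1$, the first statement follows.

In the second block, the component $X_\perp$ of $X$ in $\alpha^\perp$ is independent of $(T,\delta)$. Partialling out the intercept and $T$ gives $\tilde a_\perp=(A^\top A)^{-1}A^\top y$. Here $A$ is an $(n-2)\times(d-1)$ standard normal matrix, independent of the residual vector $y$, and $\|y\|^2/n=\varsigma^2+o_p(1)$.

By rotational invariance, rescaling $y$ to have an independent squared length that is chi-squared on $n-2$ degrees of freedom has the same distributional effect as replacing it by a standard normal vector. For each unit $u$, the reciprocal of $u^\top(A^\top A)^{-1}u$ is chi-squared on $n-d$ degrees of freedom. By the Cramér–Wold device, the rescaled coefficient vector is therefore distributed as $N$ divided by the square root of an independent such variable. This gives the second term of (A1).

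Finally, $\alpha^\top\tilde a$ is the simple regression slope of $\delta-\tilde a_\perp^\top X_\perp$ on $T$. The slope of $\delta$ is $\mu_p+O_p(n^{-1/2})$. Given the $(T_i,\delta_i)$, the slope vector of $X_\perp$ is centred normal with covariance $O_p(n^{-1})I$ and is independent of $A$. Since $\|\tilde a_\perp\|=O_p(1)$, (A1) follows. $\square$

LEMMA A2. *On $\mathcal E$ the following statements hold.*

(a) *We have $c\tau\le k\le\tau$, $\sigma_T\ge c\tau$ and $\sigma_S\le C\sigma_T$. The function $\sigma_T$ is $C$-Lipschitz in $\omega$, and the first two derivatives of $\eta$ and $\log k$ are bounded by $C$.*

(b) *The set $\Omega=\{\omega:\sigma_T<3\tau\}$ is covered, modulo $\pi$, by at most $C$ intervals of length $\tau$. Outside $\Omega$, $\chi\ge\tau\sigma_T$.*

(c) *We have $\min\chi\le-c\tau^2$ and $\max\chi\ge c$. The function $\chi$ has exactly two zeros modulo $\pi$, and $|\chi(\omega)|$ is at least $c\tau$ times the distance from $\omega$ to the nearest zero.*

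*Proof.* The vector $v$ has the form $\lambda_1\alpha+\lambda_2\beta$, with

$$\lambda_2\tau^2=v^\top(\beta-\rho\alpha)=E[p(T)\,\mathrm{cov}\{g(S),S\mid T\}].$$

The conditional covariance is nonnegative and has mean $\tau^2\mu_g$. Hence $b^2\le\lambda_2\le\mu_g\le\phi(0)<0.4$ and $|\lambda_1|\le2$. The distance from $v$ to the line through $a$ is $\lambda_2\tau$, so $h=\lambda_2\tau+O(\epsilon)$. Also, $\gamma_0$ and $\gamma_1$ are orthonormal up to $O(\epsilon)$. Thus $\bar h=h/\|\gamma\|$ lies between $c\tau$ and $0.45\tau$.

The vector $(\eta,k)$ is the normalization of $(\gamma,h)$, which gives the bounds on $k$ and on the derivatives. The quantities $\sigma_T$ and $\sigma_S$ are the distances from $(\alpha,0)$ and $(\beta,0)$ to the line through $(\eta,k)$. Hence $\sigma_T$ is Lipschitz, $\sigma_T\ge k$ and $\sigma_S\le\sigma_T+2^{1/2}\tau$. This proves (a).

The sine of the angle between $\gamma$ and $\alpha$ is at most $\sigma_T$, which gives the covering in (b). The inequality in (b) follows from $|\chi-\sigma_T^2|\le\sigma_T\|\alpha-\beta\|$.

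For (c), the plane spanned by $\hat a$ and $\hat v$ contains $\hat\alpha=\hat a/\mu_p$ and $\hat\beta=(\hat v-\lambda_1\hat\alpha)/\lambda_2$, which are within $C\epsilon$ of $\alpha$ and $\beta$. Let $u_\pm$ be the unit vectors along $\alpha\pm\beta$, and let $u=\gamma/\|\gamma\|$. By (3),

$$(1+\bar h^2)\chi=\rho(1+\bar h^2)-\tfrac12(1+\rho)(u^\top u_+)^2+\tfrac12(1-\rho)(u^\top u_-)^2 .$$

If $u$ is along $\hat\alpha+\hat\beta$, its angle with $u_+$ is $O(\epsilon)$, and the right side is at most

$$-\tfrac12(1-\rho)+\bar h^2+C\epsilon^2\le-0.25\tau^2+0.2025\tau^2+C\epsilon^2\le-c\tau^2 .$$

If $u$ is along $\hat\alpha-\hat\beta$, its angle with $u_-$ is $O(\epsilon/\tau)$, and the right side is at least $(1+\rho)/2-C\epsilon^2/\tau^2\ge1/4$.

Now $(\|\gamma\|^2+h^2)\chi$ is a trigonometric polynomial of degree one in $2\omega$ that changes sign. It therefore equals $\lambda\sin(\omega-\omega_1)\sin(\omega-\omega_2)$, where $c\le|\lambda|\le C$. The product of its extreme values is $-\lambda^2\sin^2(\omega_1-\omega_2)/4$, so $|\sin(\omega_1-\omega_2)|\ge c\tau$. This proves (c). $\square$

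Let $P_n$ denote averaging over the third block, and let $P$ denote expectation given the first two blocks.

LEMMA A3. *We have*

$$\hat\theta(\omega)=P_nF+R_1,\qquad \hat\Psi(\omega)=\tilde a^\top P_nW+\sigma_TR_2,\tag{A2}$$

*where, on $\mathcal E$ and conditionally on the first two blocks, every interval $I$ of length $\tau$ satisfies*

$$E\sup_I\left[\{(P_n-P)F\}^2+\sigma_T^{-2}\{\tilde a^\top(P_n-P)W\}^2\right]\le\frac Cn,\tag{A3}$$

$$E\sup_I(|R_1|+|R_2|)\le\frac{(\log n)^C}{n\tau}.\tag{A4}$$

*Proof.* A change of variable allows us to use $z$ and $K$ in place of $u$ and $K_h$ in (2). Put $\tilde T=\tilde a^\top X$ and $t(z)=E(\tilde T\mid Z=z,\delta=1)$. Since $P_n\{\delta(Y-\hat m)K\}=0$ for each $z$, (A2) holds with

$$R_1=\int(\hat m-m)P_n\{(1-\delta/q)K\}\,dz,\qquad \sigma_TR_2=-\int(\hat m-m)P_n\{\delta(\tilde T-t)K\}\,dz .$$

Both empirical averages in this display have mean zero.

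Let $\Pi(z)$ stand for a bound of the form $C(1+|z|)^C$. For a function $U$ of an observation and $z$, we have $P(UK)=\phi(z)E(U\mid Z=z)$. Also, $K\le C/\tau$ and

$$\dot K=LK,\qquad L=\xi\,\dot\eta^\top X/k+(\xi^2-1)\dot k/k,\qquad \xi=(z-\eta^\top X)/k .$$

Given $Z=z$, the vector $(X,\xi)$ is normal, with mean of length $|z|$ and covariance at most the identity. By Lemma A2(a), the conditional fourth moments of $\tau L$ and $\tau^2\ddot K/K$ are at most $\Pi(z)$. The conditional standard deviation of $\tilde T$ is at most $\sigma_T+\|\Delta\|\le C\sigma_T$, and $|t(z)-E(\tilde T\mid Z=z)|\le C\sigma_T$. Furthermore,

$$\dot q=E(\delta L\mid Z=z),\quad q\dot m=E\{\delta(Y-m)L\mid Z=z\},\quad q\dot t=E\{\delta(\tilde T-t)L\mid Z=z\}.$$

Put $\sigma_I=\max_I\sigma_T$, which is at most $C\min_I\sigma_T$. It follows that each of the functions

$$\delta,\quad \delta(Y-m),\quad 1-\frac\delta q,\quad m+\frac{\delta(Y-m)}q,\quad \frac{\delta(\tilde T-t)}{\sigma_I},\quad \frac{\delta(Y-m)(\tilde T-t)}{\sigma_I},$$

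denoted generically by $U$, satisfies $E(U^4+\tau^4\dot U^4\mid Z=z)\le\Pi(z)$ on $I$.

Consequently $UK$ and $\tau\partial_\omega(UK)=\tau(\dot U+UL)K$ have second moments at most $\Pi(z)\phi(z)/\tau$. Since $\int K\,dz=1$, Jensen's inequality shows that their integrals over $z$ have second moments at most $C$. The elementary inequality

$$\sup_If^2\le2\tau^{-1}\int_If^2+2\tau\int_I\dot f^2$$

then gives (A3), and also

$$E\sup_I\{(P_n-P)(UK)\}^2\le\Pi(z)\phi(z)/(n\tau).\tag{A5}$$

We have $|\hat m-m|\le1$, $P(\delta K)\ge b\phi(z)$ and $(\hat m-m)P_n(\delta K)=P_n\{\delta(Y-m)K\}$. Therefore

$$|\hat m-m|\le\frac{|P_n\{\delta(Y-m)K\}|+|(P_n-P)(\delta K)|}{b\phi(z)} .$$

For $|z|\le\log n$, this bound, (A5) and the Cauchy–Schwarz inequality show that the expected suprema of the integrands of $R_1$ and $R_2$ are at most $\Pi(z)/(n\tau)$. For $|z|>\log n$, use $|\hat m-m|\le1$ and (A5). The resulting integral is smaller than every power of $n^{-1}$. This proves (A4). $\square$

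*Proof of Theorem 1.* All the vectors $D(\omega)$ lie in the span of $\alpha$, $\beta$, $\hat a$ and $\hat v$. This space has dimension at most four and is independent of the second block. By (A1), the projection of $\Delta$ on it is $O_p(n^{-1/2})$. Lemmas 1 and A2(a) give

$$\sup_\omega|\Delta^\top D|/\sigma_T=O_p(n^{-1/2}).\tag{A6}$$

Since $\tilde a^\top PW=\Psi+\Delta^\top D$, summing (A3) and (A4) over $O(1/\tau)$ intervals gives

$$\sup_\omega\frac{|\hat\Psi-\Psi|}{\sigma_T}=O_p\left\{(n\tau)^{-1/2}+\frac{(\log n)^C}{n\tau^2}\right\}=o_p(\tau),\tag{A7}$$

where the last step uses $\tau\ge n^{-1/4}$.

By Lemmas 1 and A2, $|\Psi|/\sigma_T\ge c\tau$ outside $\Omega$ and at the maximizer of $\chi$. The same holds at the minimizer of $\chi$, which lies in $\Omega$, and $\Psi$ has opposite signs at these two points. With probability tending to one, $\hat\Psi$ therefore changes sign, and all its zeros lie in $\Omega$.

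Only a bounded number of intervals is needed to cover $\Omega$. Hence Lemma A3 and (A6) give

$$\sup_\Omega\left\{|\hat\theta(\omega)-\bar\theta(\omega)|+|\hat\Psi-\Psi|/\sigma_T\right\}=O_p(n^{-1/2}).\tag{A8}$$

At every zero of $\hat\Psi$, it follows that $|\Psi|/\sigma_T=O_p(n^{-1/2})$. Lemma 1 gives $|\bar\theta-\theta|\le C|\Psi|/\sigma_T$, and a second use of (A8) completes the proof. $\square$

*Proof of Theorem 2.* We first locate $\hat\omega$. Existence and uniqueness of $\omega_0$ follow from Lemmas 1 and A2(c). By (A8), $|\chi|=O_p(\tau n^{-1/2})$ at all zeros of $\hat\Psi$. By Lemma A2(c), these zeros are within $O_p(n^{-1/2})$ of those of $\Psi$.

By (A7), with probability tending to one, $\min\hat\Psi\le-c\tau^2$ and $\max\hat\Psi\ge c\tau^2$. At every minimizer and maximizer of $\hat\Psi$, the function $\Psi$ has the same sign as $\hat\Psi$, and $|\chi|\ge c\tau^2$. Inside $\Omega$ this follows from (A7), and outside $\Omega$ it follows from (A7) and Lemma A2(b). Since $\chi$ is Lipschitz, these points are at distance at least $c\tau^2$ from its zeros. As $n^{1/2}\tau^2\to\infty$, the first zero of $\hat\Psi$ after a minimizer must be near $\omega_0$. Thus, modulo $\pi$,

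$$\hat\omega-\omega_0=O_p(n^{-1/2}).\tag{A9}$$

We next linearize. The moment bounds for $\dot K/K$ and $\ddot K/K$ give

$$|\ddot{\bar\theta}|\le C/\tau^2,\qquad \|\dot D\|\le C/\tau,\qquad |\ddot\Psi|\le C\sigma_T/\tau^2 .$$

For the last bound, note that $\Psi=\int\{P(\delta YRK)-mP(\delta RK)\}\,dz$ with $R=a^\top X-r(z)$, for any fixed linear function $r$. Take $r(z)=E(a^\top X\mid Z=z)$ at the point of differentiation, so that $R$ is conditionally centred normal with variance at most $\sigma_T^2$.

Lemmas 1 and A2 show that $\dot\Psi(\omega_0)\ne0$, $|\Lambda|\le C/\tau$ and $\omega_0\in\Omega$. Taylor expansion and (A9) now give

$$\bar\theta(\hat\omega)-\theta=\Lambda\Psi(\hat\omega)+O_p\{(n\tau^2)^{-1}\}.\tag{A10}$$

By the second-moment bounds in Lemma A3, the derivatives in $\omega$ of $(P_n-P)F$ and $\Lambda\tilde a^\top(P_n-P)W$ have expected absolute value at most $Cn^{-1/2}/\tau$ near $\omega_0$. Integrating over an interval of length $O(n^{-1/2})$, we see that replacing $\hat\omega$ by $\omega_0$ changes these terms by $O_p\{(n\tau)^{-1}\}$. By the argument for (A6) and the bound on $\dot D$, it changes $\Lambda\Delta^\top D$ by $O_p\{(n\tau^2)^{-1}\}$. Combining (A2), (A4), (A10) and $\hat\Psi(\hat\omega)=0$, we obtain

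$$\hat\theta-\theta=(P_n-P)(F-\Lambda\tilde a^\top W)-\Lambda\Delta^\top D+o_p(n^{-1/2}),\tag{A11}$$

with everything on the right evaluated at $\omega_0$.

Let $\Xi=\mathrm{cov}(W)$, whose operator norm is at most $C$. The vector $\mathrm{cov}(W,F-\Lambda a^\top W)$ has bounded norm and depends only on the first block, so its inner product with $\Lambda\Delta$ is $o_p(1)$. Also, $N^\top\Xi N=\mathrm{tr}(\Xi)+O_p(d^{1/2})$. By (A1), the variance of $F-\Lambda\tilde a^\top W$ given the first two blocks is therefore

$$\mathrm{var}(F-\Lambda a^\top W)+\Lambda^2\varsigma^2\,\mathrm{tr}(\Xi)/(n-d)+o_p(1).$$

Its conditional fourth moment is bounded on $\mathcal E$. The conditional characteristic function of $n^{1/2}$ times the first term in (A11) thus differs by $o_p(1)$ from that of a centred normal variable with this variance.

Since $\Psi(\omega_0)=0$, we have $D\perp\alpha$. Hence $n^{1/2}$ times the second term in (A11) is $-\Lambda\varsigma\{n/(n-d)\}^{1/2}D^\top N+o_p(1)$. Taking expectations over the second block shows that, given the first, the characteristic function of $n^{1/2}(\hat\theta-\theta)$ differs from that of $N(0,V_n)$ by $o_p(1)$, locally uniformly.

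It remains to bound $V_n$. The upper bound follows from $|\Lambda|\le C/\tau$, $d\le c_0n\tau^2$ and $P(a^\top W)^2+\|D\|^2\le C\tau^2$. At $\omega_0$, the indices $S$ and $T$ are independent given $Z$. Consequently

$$E(FS)=E\{m(Z)S\}+E[\{g(S)-m(Z)\}S]=\mu_g .$$

Moreover $E(Sa^\top W)=0$, because $p(T)\{T-E(T\mid Z,\delta=1)\}$ has conditional mean zero given $(Z,S)$. The Cauchy–Schwarz inequality gives $V_n\ge\mu_g^2\ge b^2$. $\square$

*Proof of Theorem 3(i).* Take $X\sim N(0,I_d)$, binary $Y$ and $g_0=1/4+\Phi/2$, whose linear trend is $1/(4\pi^{1/2})>1/10$. In the spirit of Robins & Ritov (1997), we hide confounding in oscillations that the data cannot resolve. Here the loss of resolution comes from uncertainty about the index.

Put $r^2=c_1d/n$ and $\ell^2=r^2/(4\log n)$, where $c_1$ is a small constant. Let $e_1$ and $e_2$ be the first two coordinate vectors. Let $\zeta$ have its first two coordinates zero and its other coordinates independent and uniform on $\pm(d-2)^{-1/2}$. Our prior on the indices is

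$$\beta=(1-r^2)^{1/2}e_1+r\zeta,\qquad \alpha=(1-\tau_0^2)^{1/2}\beta+\tau_0e_2 .$$

Let $\Theta$ be the continuous function that equals $j$ on $[j,j+3/4]$ for each integer $j$ and is linear in between. Let $w\ge0$ be a fixed nonzero smooth function of period one, supported on $[1/4,1/2]$ modulo one. Define

$$p(t)=g_0\{\ell\Theta(t/\ell)\},\qquad H(s)=\phi(s)^2w'(s/\ell),\qquad g_1=g_0+c_2\ell H/p .$$

The function $p$ is locally constant on the support of $H$, and $|\ell H'|\le C\phi$. For small $c_2$, the link $g_1$ is therefore nondecreasing with values in $[1/4,3/4]$. All three links are uniformly Lipschitz and lie within $O(\ell)$ of $g_0$. Both $(p,g_0)$ and $(p,g_1)$ thus give laws in $\mathcal P(d,\tau_0)$ for large $n$.

Integrating by parts on each interval where $p$ is constant, we find that the difference between the two means is

$$-c_2\ell^2\int\frac{(\phi^3)'(s)\,w(s/\ell)}{p(s)}\,ds=-c_2\ell^2\left\{\int_0^1w\int\frac{\phi^3g_0'}{g_0^2}+o(1)\right\}.$$

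Its absolute value is at least $cd/(n\log n)$. It suffices to show that the two mixture laws of the sample have total variation distance $o(1)$.

Change $g_0$ to $g_1$ one observation at a time. At a given step, let $X$ be the covariate of the observation being changed, and let $\mathcal D$ denote the other $3n-1$ observations. The total variation distance for this step is

$$E\bigl|E[\,p(T)\{g_1(S)-g_0(S)\}\mid X,\mathcal D\,]\bigr|.\tag{A12}$$

If $|S-T|\le\ell/4$, then $p(T)\{g_1(S)-g_0(S)\}=c_2\ell H(S)$. The complementary event has probability at most $2\exp\{-\ell^2/(64\tau_0^2)\}\le2n^{-2}$, by the lower bound on $d$, and has probability zero if $\tau_0=0$. Let $\zeta'$, with corresponding direction $\beta'$, be a conditionally independent draw from the posterior given $\mathcal D$. By the Cauchy–Schwarz inequality, (A12) is at most

$$Cn^{-2}+C\,[E\{H(\beta^\top X)H(\beta'^\top X)\}]^{1/2},\tag{A13}$$

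where $X$ is independent of $(\beta,\beta')$.

We next show that $\beta'$ is rarely close to $\beta$. Consider a reference law under which $\mathcal D$ is generated with $\beta$ replaced by $e_1$ in both indices, independently of $\zeta$, while $\zeta'$ is drawn from $\mathcal D$ by the same rule as before. Under this law, Hoeffding's inequality gives $\mathrm{pr}(\zeta^\top\zeta'>1/2)\le e^{-(d-2)/8}$.

The three conditional cell probabilities of $(\delta,\delta Y)$ are at least $1/16$ and are Lipschitz in $(S,T)$. Since $\|\beta-e_1\|^2\le2r^2$, the likelihood ratio of the true law to the reference law has second moment at most $(1+Cr^2)^{3n}$ under the latter. For small $c_1$, the Cauchy–Schwarz inequality gives, under the true law,

$$\mathrm{pr}(\zeta^\top\zeta'>1/2)\le\exp\{Cc_1d-(d-2)/16\}\le n^{-4}.$$

Outside this event, $0\le\beta^\top\beta'\le1-r^2/2$.

Write $H(s)=\int H^*(x)e^{ixs}\,dx$. Because $w'$ is smooth and has mean zero,

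$$|H^*(x)|\le C\sum_{j\ne0}j^{-2}\exp\{-(x-2\pi j/\ell)^2/4\}.$$

When $0\le\beta^\top\beta'\le1-r^2/2$, we have $\|x\beta+y\beta'\|^2\ge r^2(x^2+y^2)/2$. The normal characteristic function then gives

$$|E\{H(\beta^\top X)H(\beta'^\top X)\mid\beta,\beta'\}|\le\left\{\int|H^*(x)|e^{-r^2x^2/4}\,dx\right\}^2\le Ce^{-r^2/\ell^2}=Cn^{-4}.$$

The second inequality uses $(x-y)^2/2+r^2x^2\ge r^2y^2/3$ for $r\le1$.

Since $H$ is bounded, (A13) is $O(n^{-2})$. Summing over the $3n$ steps gives total variation distance $O(n^{-1})$. No test can distinguish the two mixtures with vanishing error, and every test has total error probability $1-o(1)$ or more. This proves the claim. $\square$

*Proof of Theorem 3(ii).* Keep the same $X$, binary $Y$ and $g_0$. Put $\varepsilon=c_1n^{-1/2}(d/n)^{1/6}$, which tends to zero. Let the coordinate pairs of $(A,B)\in\mathbb R^d\times\mathbb R^d$ be independent centred normal vectors with variances $1/d$. Their correlation is zero under the null hypothesis and $\varepsilon$ under the alternative.

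The selection probability is $g_0(A^\top X)$ under both hypotheses. The regression is $g_0(B^\top X)+\vartheta$ under the null and $g_0(B^\top X)$ under the alternative, where $\vartheta$, of exact order $\varepsilon$, is chosen below. The means are $1/2+\vartheta$ and $1/2$. In prior probability, $\|A\|$ and $\|B\|$ tend to one and $A^\top B$ tends to zero, so both priors give probability $1-o(1)$ to $\mathcal P(d,\tau_0)$.

Let $\Gamma$ be the $3n\times3n$ matrix with entries $X_i^\top X_j/d$. With probability $1-o(1)$, $\|\Gamma-I\|\le\nu=C(n/d)^{1/2}$ (Vershynin, 2018, Theorem 4.6.1). Condition on such covariates and put $\lambda=\nu^{2/3}$. For large enough $d/n$, we have $2\nu\le\lambda\le1/2$.

The pairs $(A^\top X_i,B^\top X_i)$ can be represented as $(t_i,s_i)+(\xi_i,\xi_i')$, where the two arrays are independent and centred normal. The pairs $(\xi_i,\xi_i')$ are independent, with variances $1-\lambda$. The vectors $t$ and $s$ each have covariance matrix $\Gamma-(1-\lambda)I$, whose eigenvalues lie in $[\lambda/2,2\lambda]$. All cross-covariances vanish under the null. Under the alternative,

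$$\mathrm{cov}(\xi_i,\xi_i')=\varepsilon,\qquad \mathrm{cov}(t,s)=\varepsilon(\Gamma-I).$$

The canonical correlations between $t$ and $s$ are at most $2\varepsilon\nu/\lambda$. The Kullback–Leibler divergence between the two laws of $(t,s)$ is therefore at most $Cn\varepsilon^2\nu^2/\lambda^2$.

Given $(t,s)$, the pairs $(\delta_i,\delta_iY_i)$ are independent, and the law of $\delta_i$ is the same under both hypotheses. Let $Q_u(x,y)=E\{g_0(x+\xi_1)g_0(y+\xi_1')\}$ when $\mathrm{cov}(\xi_1,\xi_1')=u$. Differentiating the normal density and integrating by parts gives

$$\partial_uQ_u(x,y)=E\{g_0'(x+\xi_1)g_0'(y+\xi_1')\}.$$

Thus $Q_\varepsilon-Q_0$ is $C\varepsilon$-Lipschitz, and its value at the origin lies between $c\varepsilon$ and $C\varepsilon$. Choose $\vartheta=2(Q_\varepsilon-Q_0)(0,0)$. Since $E\{g_0(\xi_1)\}=1/2$, the two conditional probabilities of $\delta_iY_i=1$ differ by

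$$|(Q_\varepsilon-Q_0)(t_i,s_i)-\vartheta E\{g_0(t_i+\xi_1)\mid t_i\}|\le C\varepsilon(|t_i|+|s_i|).$$

All cell probabilities are bounded away from zero, so the expected conditional divergence is at most $Cn\varepsilon^2\lambda$. By the chain rule and data processing, the divergence between the laws of the observations is at most

$$Cn\varepsilon^2(\lambda+\nu^2/\lambda^2)\le Cn\varepsilon^2(n/d)^{1/3}=Cc_1^2 .$$

For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/4+o(1)$. Every estimator therefore errs by at least $\vartheta/2$, with probability at least $3/8-o(1)$, under some law in $\mathcal P(d,\tau_0)$. $\square$
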